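\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Rr}{\mathcal{R}_{\mathrm{rep}}}
\newcommand{\Rh}{\mathcal{R}_{\mathrm{Hub}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Outliers Can Hide the Complete Cases: Minimax Rates for Corrupted Sparse Regression with Missing Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the guarantee of Trimmed Expectation Maximization (Wang, Guo, Li and Xu, 2020) can be improved for $s$-sparse linear regression with missing covariates. The answer is governed by $w=(1-p)^s$, the probability that $s$ given covariates are all observed when each is missing with probability $p$. When an adversary replaces an $\epsilon$ fraction of the samples, we prove matching minimax bounds, which show that the error can be made free of the signal norm only for $\epsilon\lesssim w$. Under Huber contamination we find a different sharp rate, with a term $\sqrt{\log(\epsilon/w)/n}$ and a term of order $n^{-1/4}$. As a result, a corruption level far below $1/\sqrt n$ can increase the error polynomially, and the two corruption models can differ by a factor $\sqrt s$. Moreover, the standard lower bound for Huber's model, the maximum of the clean rate and the modulus of continuity, can be too small by a factor of almost $\sqrt n$.
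\end{abstract}

\section{Introduction}

Linear regression with missing covariates is a standard test case for the Expectation Maximization (EM) algorithm \cite{BWY} and for high dimensional estimation from incomplete data \cite{LWa,WWBS}. Wang, Guo, Li and Xu \cite{WGLX} combined gradient EM with trimming and hard thresholding so that it tolerates an $\epsilon$ fraction of arbitrary samples. For this model, with sparsity $s$, dimension $d$, and signal and noise of constant size, their Theorem 4 gives the error
\begin{equation}\label{eq:source}
O\Big(s\Big(\epsilon\log(nd)+\sqrt{\log d/n}\Big)\Big).
\end{equation}
They conclude that $\epsilon=\tilde O(1/\sqrt n)$ costs nothing. They also assume a bounded signal-to-noise ratio (SNR), and regard this assumption as unavoidable.

No lower bound for corrupted samples accompanies (\ref{eq:source}). The general one available is that of Chen, Gao and Ren \cite{CGR18}: the minimax error is at least of the order of the clean error, and at least of the order of the total variation modulus of continuity. This bound is tight for Gaussian means, covariance matrices and fully observed regression \cite{CGR16,CGR18,Gao}. Thus, it is natural to ask \textbf{what the best possible error is when missing covariates and corrupted samples occur together, and whether their costs can be computed separately}.

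We show that they cannot. A sample that happens to reveal every relevant covariate, which we call a \emph{complete case}, has noise level $\sigma$. A typical sample has noise level about $\tau=(\sigma^2+pB^2)^{1/2}$, where $p$ is the missing probability and $B$ is the signal norm. At high SNR, the complete cases hold most of the information, although they form only a fraction $w=(1-p)^s$ of the data. An adversary who replaces samples can erase them. An adversary who only adds samples must hide them among forged ones, and the error then depends on how many regression vectors can be forged at once. Our contributions are as follows.
\begin{enumerate}
\item For the replacement model of \cite{WGLX}, we find the minimax error up to absolute constants in the error and in $\epsilon$, including its dependence on $d$ and on the SNR (Theorem \ref{thm:rep}). In the regime of \cite{WGLX} it is $\sigma(\sqrt{s\log(ed/s)/n}+\epsilon)$. At high SNR, up to a factor $\sqrt{\log(ed/s)}$, it jumps from $\sigma(\sqrt{s/(nw)}+\epsilon/w)$ to $\tau(\sqrt{s/n}+\epsilon)$ as $\epsilon$ passes the order of $w$.
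\item For Huber's model we find a different rate (Theorem \ref{thm:hub}). If $\epsilon\ge2w$, the SNR is high and there are enough complete cases, it is
\[
\tau\Big(\epsilon+\sqrt{\log(\epsilon/w)/n}\Big).
\]
Two further terms appear at intermediate SNR, and we determine both, including their logarithmic factors.
\item We give instances on which the bound of \cite{CGR18} is too small by a factor $n^{1/2-\gamma}$, for any fixed $\gamma\in(0,1/2)$, and instances on which the two corruption models differ by $\sqrt s\asymp n^{1/8}$ (Corollary \ref{cor:sep}).
\end{enumerate}
The results are information-theoretic, and our estimators do not run in polynomial time. The auxiliary lemmas and the proofs are given in the Appendix.

\section{Related Work}

Two lines of work are closest to ours. The first one studies missing covariates without corruptions \cite{LWa,LWb,WWBS,RB}. Wang, Wang, Balakrishnan and Singh \cite{WWBS} noticed the role of complete cases and proved a lower bound containing a factor exponential in $ps$. Our hard instances follow their idea of spreading the signal over many coordinates. These papers have no adversary, so the effects studied here do not arise in them.

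The second one studies minimax rates under contamination. Chen, Gao and Ren \cite{CGR16} showed that their lower bound is attained for losses equivalent to total variation, under an entropy condition, and left other losses open. Vallinayagam, Pensia and Jog \cite{VPJ} constructed two-point testing problems whose sample complexity jumps with $\epsilon$, which already implies that the bound can be loose for specially built families. They also proved that, for two-point tests, Huber and replacement contamination are equivalent after rescaling $\epsilon$. Our gaps occur in a standard model and survive any such rescaling. Other separations between adversaries are known for abstract distribution classes \cite{BBKL} and for mean testing \cite{CHLLN}.

Several papers combine missingness with corruption. Hu and Reingold \cite{HR} treat mean estimation. For regression, \cite{DDKLP} lets an adversary erase individual entries, \cite{WLS} considers Byzantine machines, and \cite{CKK} lets an $\epsilon$ fraction of the masks depend on the data, at constant SNR. To our knowledge, none of them gives the joint dependence on $n$, $\epsilon$ and the SNR for random masks and corrupted samples.

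We also borrow several techniques. Estimation by pairwise tests and local entropy goes back to Le Cam and Birg\'e \cite{LeCam,Birge}, and we use a radius-halving form similar to that of \cite{Neykov}. Finding a short list of candidates and then selecting from it is the idea of list-decodable learning \cite{CSV,DKPPS}. Matching more than two distributions by contamination is also used in \cite{DGKPX}. The integral of a maximum of densities is Shtarkov's sum \cite{Shtarkov}. Lemma \ref{lem:proj} is a Kullback--Leibler version of a theorem of Appel and Kosoy \cite{AK}, proved by the mixture method of \cite{YB}. The main new step is Lemma \ref{lem:entropy}, which bounds the number of regression vectors that one contaminated distribution can be compatible with.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Ball(b,r)$ for a closed ball, and $b_S$ for the vector $b$ with its entries outside $S$ set to zero. A set is \emph{$\delta$-separated} if its points are at mutual distance at least $\delta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

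\medskip\noindent\textbf{Linear Regression with Missing Covariates.} Let
\[
Y=\ip{X}{\beta^*}+\zeta,\qquad X\sim\mathcal N(0,I_d),\qquad \zeta\sim\mathcal N(0,\sigma^2).
\]
The mask $S\subseteq[d]$ contains each index independently with probability $q=1-p$, and $X,\zeta,S$ are independent. We observe $Z=(S,X_S,Y)$, whose law is denoted by $P_{\beta^*}$. The parameter lies in $\Theta=\{b:\|b\|_0\le s,\ \|b\|\le B\}$. Under $P_b$,
\begin{equation}\label{eq:cond}
Y\mid(S,X_S)\sim\mathcal N\big(\ip{X_S}{b},\,v_S(b)\big),\qquad v_S(b)=\sigma^2+\|b_{S^c}\|^2 .
\end{equation}
Let $f_b$ be this conditional density. It is the density of $P_b$ with respect to the product of the law of $(S,X_S)$ and Lebesgue measure. Integrals over the sample space refer to this product measure.

\begin{definition}[Corruption models]
In the \emph{replacement model}, a possibly randomized adversary sees $\beta^*$ and $n$ i.i.d.\ samples from $P_{\beta^*}$, and changes at most $\epsilon n$ of them arbitrarily. In \emph{Huber's model}, the $n$ samples are i.i.d.\ from an arbitrary distribution $Q\ge(1-\epsilon)P_{\beta^*}$.
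\end{definition}

\begin{definition}[Minimax error and modulus]
$\Rr(\epsilon)$ is the infimum of those $r$ for which some estimator satisfies $\|\hat\beta-\beta^*\|\le r$ with probability at least $0.9$, for every $\beta^*\in\Theta$ and every replacement adversary. The estimator may know $s,p,\sigma,B,\epsilon$. We define $\Rh(\epsilon)$ in the same way, and write $\mathcal R(0)$ for the common value at $\epsilon=0$. The modulus of continuity is
\[
\omega(\epsilon)=\sup\{\|b-b'\|:\ b,b'\in\Theta,\ \TV(P_b,P_{b'})\le\epsilon/(1-\epsilon)\}.
\]
\end{definition}

In this notation, the bound of \cite{CGR18} is $\Rh(\epsilon)\gtrsim\max\{\mathcal R(0),\omega(\epsilon)\}$. For $0\le k\le s$ we set
\[
\tau=\sqrt{\sigma^2+pB^2},\qquad w_k=q^{s-k},\qquad L_k=s+k\log\frac{ed}{k},\qquad H=s\log\frac{ndB}{\sigma},
\]
with $L_0=s$ and $w=w_0$. Both $w_k$ and $L_k$ are nondecreasing in $k$, and $L_s\le2H$ for $n\ge3$.

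\begin{assumption}\label{ass}
We have $2\le s\le d$, $0\le p\le\frac12$, $B\ge\sigma>0$, $n\ge C_0H$ and $0\le\epsilon\le c_0$, where $C_0$ is a large and $c_0$ is a small absolute constant.
\end{assumption}

Note that the SNR $B/\sigma$ enters the sample size requirement only through a logarithm.

\section{Minimax Rates and the Localized Tournament Algorithm}

Our upper bounds use Algorithm \ref{alg}, which is built from the following comparison.

\begin{definition}[$(J,t)$-test]\label{def:test}
For $b\ne b'$, put $u=(b-b')/\|b-b'\|$ and $\bar b=(b+b')/2$. Given $J\subseteq[d]$ and $t>0$, let
\[
\xi(Z)=\mathbf 1\{S\supseteq J\}\,\sin\big(\ip{X_S}{u}\big)\,\sin\Big(\frac{Y-\ip{X_S}{\bar b}}{t}\Big).
\]
We say that $b$ \emph{beats} $b'$ if the sum of $\xi$ over the samples is positive.
\end{definition}

Exchanging $b$ and $b'$ changes the sign of $\xi$, so two points cannot beat each other. The choice $J=\emptyset$ uses all samples, while a larger $J$ keeps only the nearly complete cases. Below, $\lambda\in(0,1/64)$ is the absolute constant of Lemma \ref{lem:test}.

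\begin{algorithm}[h]
\caption{Localized Tournament}\label{alg}
\textbf{Input:} samples, a nonempty set $F\subseteq\Theta$, a target radius $r_*$, and a choice of $(J,t)$ for each radius $r$ and each unordered pair of points.
\begin{algorithmic}[1]
\State Pick any $\hat\beta\in F$ and set $r=2B$.
\While{$r\ge r_*$}
\State Fix a maximal $\lambda r$-separated subset $\mathcal N_r$ of $F$, without looking at the samples.
\State Let $\mathcal K=\mathcal N_r\cap\Ball(\hat\beta,2r)$.
\State If some $b\in\mathcal K$ beats every $b'\in\mathcal K$ with $\|b-b'\|\ge r/4$, set $\hat\beta=b$.
\State Replace $r$ by $r/2$.
\EndWhile
\State Return $\hat\beta$.
\end{algorithmic}
\end{algorithm}

The two kinds of test lead to the two rates
\[
U_k(\epsilon)=\tau\Big(\sqrt{\frac{L_k}{n}}+\epsilon\Big),\qquad
V_k(\epsilon)=\begin{cases}\sigma\Big(\sqrt{\dfrac{L_k}{nw_k}}+\dfrac{\epsilon}{w_k}\Big)&\text{if }\epsilon<w_k,\\[2mm]\infty&\text{if }\epsilon\ge w_k.\end{cases}
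\]
Our first theorem shows that they describe the replacement model.

\begin{theorem}\label{thm:rep}
Let $\Gamma(\epsilon)=\max_{0\le k\le s}\min\{U_k(\epsilon),V_k(\epsilon)\}$. Under Assumption \ref{ass},
\[
\Rr(\epsilon)\ge c\,\Gamma(c\epsilon)\qquad\text{and}\qquad\max\{\Rr(\epsilon),\Rh(\epsilon)\}\le C\,U_s(\epsilon).
\]
If moreover $n\max\{\epsilon,w\}\ge C_0H$, then
\[
c\,\Gamma(c\epsilon)\le\Rr(\epsilon)\le C\,\Gamma(C\epsilon).
\]
\end{theorem}

In this formula, $k$ counts the coordinates of $\beta^*$ that are too small to matter when they are missing. Locating them costs $k\log(ed/k)$, but only the other $s-k$ coordinates have to be observed. The constants inside $\Gamma$ are there because $\Gamma$ can jump at $\epsilon=w_k$.

In Huber's model we add a \emph{screening step}. From half of the data we compute a probability distribution $\hat Q$ that nearly dominates $(1-\epsilon)P_{\beta^*}$. We keep the set $F$ of all $b$ for which $\hat Q$ nearly dominates $(1-\epsilon)P_b$, and run Algorithm \ref{alg} on $F$ with the other half. Since $\hat Q$ has total mass one, $F$ cannot contain many separated points. The details are in Appendix \ref{sec:hubupper}.

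\begin{theorem}\label{thm:hub}
There is an absolute constant $c_1\in(0,1)$ with the following property. Fix $\alpha\in(0,1)$. Suppose that Assumption \ref{ass} holds, that $n\ge n_0(\alpha)$, and that
\begin{equation}\label{eq:enough}
\min\{w,\epsilon^2/w\}\ge n^{\alpha-1}H.
\end{equation}
Put $\kappa=\epsilon/w$, $a=\sigma\kappa$, $\Psi_0=\tau\epsilon+\sqrt{a\tau}\,n^{-1/4}$, and
\[
\Psi=\frac{a}{\sqrt{\log n}}+\begin{cases}\min\{a,\Psi_0\}&\text{if }\kappa\le c_1,\\[1mm]\Psi_0+\tau\sqrt{\dfrac{\log\kappa}{n}}&\text{if }\kappa\ge2.\end{cases}
\]
In both cases, with $C_\alpha$ depending only on $\alpha$,
\[
c\min\{\Psi,U_0(\epsilon)\}\le\Rh(\epsilon)\le C_\alpha\min\{\Psi,U_s(\epsilon)\}.
\]
\end{theorem}

The two bounds have the same order whenever $\Psi\lesssim U_0(\epsilon)$, which is the high SNR regime, and also whenever $d=O(s)$. In the remaining cases they differ by at most the order of $\sqrt{\log(ed/s)}$. Condition (\ref{eq:enough}) says that the complete cases are numerous, and that their corruption error $\epsilon/w$ exceeds their sampling error.

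Each term of $\Psi$ comes from a different attack. The term $\tau\epsilon$ comes from the usual two-point attack. The term $\tau\sqrt{\log\kappa/n}$ comes from forging complete cases for $\kappa$ false vectors, which leaves the choice among them to the noisy incomplete samples. Nearby vectors can share forged samples, so that $\exp(ca^2/r^2)$ vectors at distance $r$ are affordable, and this gives the $n^{-1/4}$ term. Finally, at distance $a/\sqrt{\log n}$ the adversary can forge a whole ball, except on an event too rare to be seen in $n$ samples.

All our hard instances lie within $cB$ of one known vector of norm $B/2$, where $c$ can be taken as small as we like. Thus, the lower bounds also apply to estimators that receive the initial point assumed in \cite{WGLX}.

\section{Implications for Some Specific Regimes}

Throughout this section, Assumption \ref{ass} is in force.

\subsection{Bounded Signal-to-Noise Ratio}

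Lemma 5 of \cite{WGLX} requires $p<1/(1+2b+2b^2)$, where $b$ is at least the square of the SNR bound $B/\sigma$. This forces $pB^2\le\sigma^2$.

\begin{corollary}\label{cor:low}
If $pB^2\le\sigma^2$, then $\Rr(\epsilon)\asymp\sigma\big(\sqrt{s\log(ed/s)/n}+\epsilon\big)$.
\end{corollary}

Thus, for $d\ge s^2$, the sampling term of (\ref{eq:source}) can be improved by a factor $\sqrt s$ and its corruption term by a factor $s\log(nd)$, and neither can be improved further.

\subsection{Large Signal-to-Noise Ratio}

\begin{corollary}\label{cor:high}
\begin{enumerate}
\item[(a)] If $\epsilon\le cw$ and $nw\ge C_0H$, then $\Rr(\epsilon)\le C\sigma\big(\sqrt{s\log(ed/s)/(nw)}+\epsilon/w\big)$.
\item[(b)] If $\epsilon\ge Cw$, then $\Rr(\epsilon)\ge c\tau\big(\sqrt{s/n}+\epsilon\big)$.
\item[(c)] If $\epsilon\ge C\sqrt w$, then $\Rr(\epsilon)\asymp\tau\big(\sqrt{s\log(ed/s)/n}+\epsilon\big)$.
\end{enumerate}
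\end{corollary}

Hence, given enough complete cases, a bound on the SNR is needed precisely when $\epsilon\gtrsim(1-p)^s$. Below this level the error does not grow with $B$, and above it the error grows linearly in $B$.

\subsection{The Modulus of Continuity and the Two Corruption Models}

\begin{corollary}\label{cor:sep}
Let $d=n^2$, $\sigma=1$, $B=n$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] If $s=\lfloor n^{1/4}\rfloor$, $(1-p)^s=n^{-2/3}$ and $\epsilon\asymp n^{-3/5}$, then $\tau\asymp n^{7/8}\sqrt{\log n}$ and
\[
\mathcal R(0)\to0,\qquad\omega(\epsilon)\lesssim\tau n^{-3/5},\qquad\Rh(\epsilon)\asymp\tau\sqrt{\frac{\log n}{n}},\qquad\Rr(\epsilon)\asymp\tau\sqrt{\frac{s\log n}{n}} .
\]
\item[(b)] Fix $\gamma\in(0,\frac12)$. If $s=\lceil\log_2n\rceil$, $(1-p)^s=n^{\gamma-1}$ and $\epsilon=2n^{\gamma-1}$, then
\[
\max\{\mathcal R(0),\omega(\epsilon)\}\lesssim n^\gamma\qquad\text{while}\qquad\Rh(\epsilon)\asymp\sqrt n .
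\]
\end{enumerate}
\end{corollary}

In both examples $\epsilon$ is polynomially smaller than $1/\sqrt n$, and yet the minimax error goes from vanishing to diverging. Therefore, no algorithm can extend the corruption-proofing property of \cite{WGLX} to unbounded SNR.

\section{Conclusion}

We have given matching bounds for corrupted sparse regression with missing covariates. The tolerable corruption level is set by the fraction of complete cases. The optimal error depends on whether samples are replaced or only added, and in neither model is it the maximum of the clean rate and the modulus of continuity.

Some problems remain. First, Theorem \ref{thm:hub} does not cover $c_1<\epsilon/w<2$ or the range where (\ref{eq:enough}) fails, and it leaves a logarithmic gap when $\Psi\gg U_0(\epsilon)$. Second, we have not treated $p$ close to one, or the case where $n\epsilon$ and $nw$ are both below $H$ and the SNR is large. Third, we do not know which of these rates can be reached in polynomial time.

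\appendix
\section{Auxiliary Lemmas}

The first three lemmas are standard; see \cite{Massart,BLM}. The first follows from Fano's inequality when $|T|\ge3$, and from Pinsker's inequality when $|T|=2$.

\begin{lemma}\label{lem:fano}
Let $T$ be a finite $\delta$-separated set with $|T|\ge2$, and suppose that $n\,\KL(Q_b\|Q_{b'})\le\frac1{10}\log|T|$ for all $b,b'\in T$. Then for every estimator there is $b\in T$ with $Q_b^{\otimes n}(\|\hat\beta-b\|\ge\delta/2)\ge1/4$.
\end{lemma}

\begin{lemma}[Varshamov--Gilbert]\label{lem:vg}
For $m\ge1$, the cube $\{\pm m^{-1/2}\}^m$ has a $\frac12$-separated subset of size at least $\max\{2,e^{cm}\}$. For $D\ge4k\ge4$, the $k$-sparse unit vectors of $\R^D$ have a $\frac12$-separated subset of size at least $\max\{2,(D/k)^{ck}\}$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $X\sim\mathcal N(0,I_d)$, and let $\bar\Phi$ be the standard normal tail function.
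\begin{enumerate}
\item[(a)] (Sudakov) If $T$ is finite and $\delta$-separated, then $\E\max_{b\in T}\ip Xb\ge c\delta\sqrt{\log|T|}$.
\item[(b)] (Isoperimetry) If $D$ is $L$-Lipschitz and $\PP(D(X)>x)=\bar\Phi(z)$, then $\PP(D(X)>x+Lh)\le\bar\Phi(z+h)$ for all $h\ge0$.
\end{enumerate}
\end{lemma}

Let $\KL_S(b,b')$ be the divergence between $P_b$ and $P_{b'}$ conditional on the mask $S$.

\begin{lemma}\label{lem:kl}
$\KL_S(b,b')\le\frac32\|b-b'\|^2/\min\{v_S(b),v_S(b')\}$.
\end{lemma}
\begin{proof}
Write $v=v_S(b)$, $v'=v_S(b')$, $x=\sqrt{v/v'}$ and $\Delta=b-b'$. By (\ref{eq:cond}) and $\log x\ge1-1/x$,
\[
\KL_S(b,b')=\frac{\|\Delta_S\|^2}{2v'}+\frac{x^2-1}{2}-\log x\le\frac{\|\Delta_S\|^2}{2v'}+(\sqrt v-\sqrt{v'})^2\Big(\frac1{2v'}+\frac1{\sqrt{vv'}}\Big).
\]
The triangle inequality gives $|\sqrt v-\sqrt{v'}|\le\|\Delta_{S^c}\|$.
\end{proof}

\begin{lemma}[cf.\ \cite{AK,YB}]\label{lem:proj}
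Let $\mathcal H_1,\dots,\mathcal H_M$ be compact convex sets of strictly positive distributions on a finite set. From $N$ samples one can compute a distribution $\hat Q$ such that, for every $j$ and every $Q\in\mathcal H_j$, if the samples are i.i.d.\ from $Q$ then
\[
\E\min_{Q'\in\mathcal H_j}\KL(Q'\|\hat Q)\le\frac{\log M}{N}.
\]
\end{lemma}
\begin{proof}
Let $\nu_1$ be uniform on $[M]$. In round $i$, choose $Q_{l,i}\in\mathcal H_l$ for $l\in[M]$, and a distribution $\bar Q_i$, so as to minimize $\sum_l\nu_i(l)\KL(Q_{l,i}\|\bar Q_i)$ jointly. A minimizer exists by compactness. Optimality in $\bar Q_i$ forces $\bar Q_i=\sum_l\nu_i(l)Q_{l,i}$. Hence the update
\[
\nu_{i+1}(l)=\nu_i(l)\,Q_{l,i}(Z_i)/\bar Q_i(Z_i)
\]
gives a strictly positive probability vector.

Since $\nu_i(j)>0$, the distribution $Q_{j,i}$ minimizes $\KL(\cdot\|\bar Q_i)$ over $\mathcal H_j$. The derivative in the direction $Q-Q_{j,i}$ is therefore nonnegative, that is,
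\[
\sum_zQ(z)\log\frac{Q_{j,i}(z)}{\bar Q_i(z)}\ge\KL(Q_{j,i}\|\bar Q_i).
\]
As $Z_i$ is independent of the choices made in round $i$, we get
\[
\log M\ge\E\log\frac{\nu_{N+1}(j)}{\nu_1(j)}\ge\sum_{i=1}^N\E\,\KL(Q_{j,i}\|\bar Q_i).
\]
Take $\hat Q=\frac1N\sum_i\bar Q_i$ and $Q'=\frac1N\sum_iQ_{j,i}$, and use the joint convexity of $\KL$.
\end{proof}

Finally, we need to know that a Gaussian projection of a separated set is spread out even at a fine scale. For a finite nonempty $A\subset\R$, define
\[
\ell_t(A)=\mathrm{Leb}(A+[0,t])-t=\sum_g\min\{t,g\},
\]
where $g$ runs over the gaps between consecutive points of $A$. The first expression shows that $\ell_t$ is monotone under inclusion. We write $\ip XT=\{\ip Xb:b\in T\}$.

\begin{lemma}\label{lem:spread}
Let $T\subset\R^d$ be finite and nonempty, and let $X\sim\mathcal N(0,I_d)$.
\begin{enumerate}
\item[(a)] If $T$ has diameter at most $6t$, then $\E\,\ell_t(\ip XT)\ge c\,\E\max_{b\in T}\ip Xb$.
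\item[(b)] Let $T$ be $\lambda r$-separated and contained in a ball of radius $3r$. If $|T|=Km$ for integers $1\le K\le r/\sigma$ and $m\ge1$, then
\[
\E\,\mathrm{Leb}\big(\ip XT+[0,\sigma]\big)\ge c\,\sigma K\sqrt{\log(em)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) List $T$ as $b_1,b_2,\dots$, and for $j\ge2$ let $D_j=\min_{i<j}\ip X{b_j-b_i}$. The positive values of $D_j$ are the gaps between the successive records of the sequence $\ip X{b_j}$. Hence
\[
\ell_t(\ip XT)\ge\sum_j\min\{t,(D_j)_+\},\qquad\sum_j\E(D_j)_+=\E\max_{b\in T}\ip Xb .
\]
Each $D_j$ is a $6t$-Lipschitz function of $X$ with $\PP(D_j>0)\le1/2$. Also $\bar\Phi(z+h)\le e^{-h^2/2}\bar\Phi(z)$ for $z,h\ge0$. So Lemma \ref{lem:gauss}(b) gives $\PP(D_j>x+t)\le e^{-1/72}\PP(D_j>x)$ for all $x\ge0$. Integrating over $x$, we obtain
\[
\E\min\{t,(D_j)_+\}=\E(D_j)_+-\E(D_j-t)_+\ge(1-e^{-1/72})\,\E(D_j)_+ .
\]
Summing over $j$ proves (a).

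(b) Translating $T$ does not change the length in question, so let $T\subset\Ball(0,3r)$. Write $X=X'+X''$ with $X',X''$ independent $\mathcal N(0,I_d/2)$. For $i\in\mathbb Z$, let
\[
T_i=\{b\in T:\ ir\le\ip{X'}b<(i+1)r\},\qquad K_i=\min\{|T_i|,K\}.
\]
Split $T$ into $K$ fixed groups of size $m$. If a group $G$ meets $N_G$ of the sets $T_i$, then $r+\ell_r(\ip{X'}G)\le2rN_G$. By part (a) and Sudakov's inequality, $\E N_G\ge c\sqrt{\log(em)}$. At most $K_i$ groups meet $T_i$, and so
\begin{equation}\label{eq:coarse}
\E\sum_iK_i\ge\sum_G\E N_G\ge cK\sqrt{\log(em)} .
\end{equation}
Now condition on $X'$ and choose $T_i'\subseteq T_i$ of size $K_i$. Call $b\in T_i'$ \emph{good} if $|\ip{X''}b|\le6r$, and $|\ip X{b-b'}|>\lambda\sigma/8$ for every other $b'\in T_i'$. The first condition fails with probability at most $1/8$, by Chebyshev's inequality. The conditional density of $\ip X{b-b'}$ is at most $1/(\lambda r)$, so the second fails with probability at most $K\sigma/(4r)\le1/4$.

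For the good $b\in T_i'$, the intervals $\ip Xb+[0,\lambda\sigma/8]$ are disjoint and lie in the window $[(i-6)r,(i+8)r)$. Each real number lies in $14$ such windows. Thus, the conditional expected length is at least $\frac1{14}\sum_i\frac{K_i}2\cdot\frac{\lambda\sigma}8$, and (\ref{eq:coarse}) completes the proof.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:rep}: Lower Bound}

Fix an integer $0\le k\le s/2$ and let $m=s-k$. Let $\beta^0$ be equal to $B/(2\sqrt m)$ on $[m]$ and to zero elsewhere. The event $\mathcal C=\{S\supseteq[m]\}$ has probability $w_k$.

\begin{lemma}\label{lem:family}
There is a $\frac12$-separated set $\mathcal U$ of unit vectors with $|\mathcal U|\ge\max\{2,e^{cL_k}\}$ such that the following holds for every $0<\rho\le B/4$. The set $\{\beta^0\}\cup(\beta^0+\rho\,\mathcal U)$ lies in $\Theta$, and any two of its points satisfy
\begin{equation}\label{eq:klsplit}
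\E\big[\mathbf 1_{\mathcal C^c}\KL_S(b,b')\big]\le C\rho^2/\tau^2,\qquad\KL_S(b,b')\le6\rho^2/\sigma^2\ \text{ for all }S.
\end{equation}
If $k=0$, all these points are supported on $[s]$.
\end{lemma}
\begin{proof}
If $L_k\le4s$, take the first packing of Lemma \ref{lem:vg} on the coordinates $[m]$. Otherwise $ed/k>e^{3s/k}\ge9s/k$, so $d>3s$. We then take the second packing on the last $d-s$ coordinates. In both cases the points are $s$-sparse and have norm at most $3B/4$, and their entries in $[m]$ are at least $B/(4\sqrt m)$.

Let $h=|[m]\setminus S|$, which is $\mathrm{Binomial}(m,p)$. Then $v_S(b)\ge\sigma^2+hB^2/(16m)$. Lemma \ref{lem:kl} and $\|b-b'\|\le2\rho$ give
\[
\KL_S(b,b')\le\frac{6\rho^2}{\sigma^2+hB^2/(16m)} .
\]
On $\mathcal C^c$ we have $h\ge(h+1)/2$, and $\E[1/(h+1)]\le1/(mp)$. Hence the expectation in (\ref{eq:klsplit}) is at most $6\rho^2\min\{\sigma^{-2},32/(pB^2)\}\le C\rho^2/\tau^2$.
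\end{proof}

Let $\epsilon'=\epsilon/40$ and $\rho=\theta\min\{U_k(\epsilon'),V_k(\epsilon')\}$, where $\theta$ is a small absolute constant. Since $\tau\le\sqrt2B$, we have $\rho\le B/4$. For $b\in T=\beta^0+\rho\,\mathcal U$, we obtain $Q_b$ from $P_b$ by keeping the law of $S$ and, on certain events, switching the conditional law given $S$ to that of $P_{\beta^0}$. The bounds below follow from (\ref{eq:klsplit}) and the inequalities of Pinsker and Jensen.
\begin{itemize}
\item We switch on $\mathcal C^c$ if $\epsilon'\ge\sqrt{L_k/n}$. Then $\rho\le2\theta\tau\epsilon'$, and the switch costs at most $C\rho/\tau\le\epsilon'$ in total variation. If we do not switch, $\mathcal C^c$ contributes at most $C\rho^2/\tau^2\le C\theta^2L_k/n$ to $\KL(Q_b\|Q_{b'})$.
\item We switch on $\mathcal C$ if $\epsilon'\ge\min\{w_k,\sqrt{w_kL_k/n}\}$. Then either $w_k\le\epsilon'$ or $\rho\le2\theta\sigma\epsilon'/w_k$, and the switch costs at most $w_k\min\{1,C\rho/\sigma\}\le\epsilon'$. If we do not switch, $\mathcal C$ contributes at most $6w_k\rho^2/\sigma^2\le C\theta^2L_k/n$.
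\end{itemize}
An event on which we switch contributes nothing to the divergence. Hence Lemma \ref{lem:fano} applies to $(Q_b)_{b\in T}$ when $\theta$ is small, and $\TV(P_b,Q_b)\le\epsilon/20$.

The adversary turns each sample into a sample from $Q_b$ by a maximal coupling, unless this needs more than $\epsilon n$ changes. By Markov's inequality, this exception has probability at most $1/20$. So for every estimator there is $b\in T$ at which the error is at least $\rho/4$ with probability at least $1/5$. Therefore $\Rr(\epsilon)\ge\rho/4$.

It remains to treat $k>k_0=\lfloor s/2\rfloor$. Here $L_k\le3L_{k_0}$ and $w_k\ge w_{k_0}$, so the $k$-th term of $\Gamma$ is at most $\sqrt3$ times the $k_0$-th term. This proves $\Rr(\epsilon)\ge c\,\Gamma(\epsilon/40)$. \qed

\subsection{Proof of Theorem \ref{thm:rep}: Upper Bounds}

\begin{lemma}\label{lem:test}
There are absolute constants $\lambda\in(0,1/64)$ and $c_2>0$ with the following property. Suppose that
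\[
\|b-\beta^*\|\le\lambda r,\qquad r/4\le\|b-b'\|\le4r,\qquad t\ge r,\qquad t^2\ge\sigma^2+p\|\beta^*_{J^c}\|^2,
\]
and let $\mu=q^{|J|}$. Then $\E_{\beta^*}\xi\ge8c_2\mu r/t$. Moreover, given $N$ clean samples, with probability at least $1-\exp(-cN\mu r^2/t^2)$ the point $b$ beats $b'$ after every replacement of at most $c_2N\mu r/t$ of them.
\end{lemma}
\begin{proof}
Given $S$, the arguments $A_1,A_2$ of the two sines in Definition \ref{def:test} are centered and jointly Gaussian. Hence
\[
\E[\sin A_1\sin A_2\mid S]=e^{-(\mathrm{Var}A_1+\mathrm{Var}A_2)/2}\sinh\big(\mathrm{Cov}(A_1,A_2)\big).
\]
We have $\beta^*-\bar b=\frac12\|b-b'\|u+(\beta^*-b)$, which has norm at most $3r$. By (\ref{eq:cond}),
\[
\mathrm{Var}A_1\le1,\qquad\mathrm{Var}A_2\le9+\frac{v_S(\beta^*)}{t^2},\qquad\mathrm{Cov}(A_1,A_2)=\frac{\ip{u_S}{\beta^*-\bar b}}{t}\ge\Big(\frac{\|u_S\|^2}8-\lambda\Big)\frac rt .
\]
Conditionally on $S\supseteq J$, we have $\E\|u_{S^c}\|^2\le1/2$ and $\E v_S(\beta^*)\le t^2$. By Markov's inequality, both $\|u_S\|^2\ge1/4$ and $v_S(\beta^*)\le9t^2$ hold with conditional probability at least $1-\frac23-\frac19=\frac29$. For such $S$, the conditional mean above is at least $e^{-19/2}r/(64t)$. For every $S$ it is at least $-2\lambda r/t$. A small $\lambda$ now gives the first claim.

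We have $|\xi|\le1$ and $\E\xi^2\le\mu$. By Bernstein's inequality, the clean sum is at least $4c_2N\mu r/t$ with the stated probability. Each replacement changes the sum by at most $2$.
\end{proof}

Suppose that $\beta^*\in F$. At radius $r$ of Algorithm \ref{alg}, let $T_r=\mathcal N_r\cap\Ball(\beta^*,3r)$, and fix $b_r\in\mathcal N_r$ with $\|b_r-\beta^*\|\le\lambda r$. Let $E_r$ be the event that $b_r$ beats every $b'\in T_r$ with $\|b'-b_r\|\ge r/4$. Each such pair meets the distance conditions of Lemma \ref{lem:test}.

\begin{lemma}\label{lem:tour}
Suppose that $\beta^*\in F$ and $r_*\ge\sigma/n$, and that at every radius used by the algorithm
\begin{equation}\label{eq:level}
\PP(E_r^c)\le\exp\big(-10\min\{H,r^2/r_*^2\}\big).
\end{equation}
Then $\|\hat\beta-\beta^*\|\le r_*$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
There are at most $1+\log_2(2Bn/\sigma)\le2H$ radii. So all the events $E_r$ hold, except with probability at most $2He^{-10H}+\sum_{i\ge0}e^{-10\cdot4^i}<0.01$. We show by induction that each round then starts with $\|\hat\beta-\beta^*\|\le r$. This is true for $r=2B$.

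If it is true at radius $r$, then $b_r\in\mathcal K\subseteq T_r$, so $b_r$ qualifies in Step 5. Any other qualifying point is within $r/4$ of $b_r$, because two points cannot beat each other. The new error is thus at most $r/4+\lambda r\le r/2$.
\end{proof}

Assume now that $n\max\{\epsilon,w\}\ge C_0H$. Take $F=\Theta$ and $r_*=C_1\Gamma(C_1\epsilon)$, where $C_1$ is a large absolute constant and $c_0\le1/C_1$. Note that $r_*\ge\sigma/\sqrt n$.

\emph{Choice of tests.} For a pair with midpoint $\bar b$, let $J_0$ be a set of least size with $\|\bar b_{J_0^c}\|\le6r$, and put $k'=\max\{0,s-|J_0|\}$. If $U_{k'}(C_1\epsilon)\le V_{k'}(C_1\epsilon)$, use $(J,t)=(\emptyset,\tau+r)$. Otherwise use $(J,t)=(J_0,\sigma+9r)$.

\emph{Number of opponents.} Fix $r$, and let $s-k$ be the least size of a set $I$ with $\|\beta^*_{I^c}\|\le3r$. For $b\in T_r$, the set $\supp(b)\cap\supp(\beta^*)$ has this property. So $\supp(b)$ has at most $k$ elements outside $\supp(\beta^*)$. There are at most $2^s(ed/k)^k$ such supports, where the last factor is $1$ if $k=0$. By a volume comparison, each carries at most $(1+6/\lambda)^s$ points of $T_r$. Hence $\log|T_r|\le CL_k$.

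\emph{Error of one test.} For the pairs in $E_r$ we have $\|\bar b-\beta^*\|\le3r$. It follows that $|J_0|\le s-k$, so $k'\ge k$, and that $\|\beta^*_{J_0^c}\|\le9r$. Thus both choices of $(J,t)$ meet the conditions of Lemma \ref{lem:test}. Let $(\mu,\varsigma)=(1,\tau)$ for the first choice and $(\mu,\varsigma)=(w_{k'},\sigma)$ for the second. The second is used only when $V_{k'}(C_1\epsilon)<\infty$, that is, when $w_{k'}>C_1\epsilon$. So in both cases
\[
\mu\ge C_1\epsilon,\qquad n\mu\ge C_0H,\qquad r_*\ge C_1\varsigma\Big(\sqrt{\frac{L_k}{n\mu}}+\frac\epsilon\mu\Big),\qquad t\le10\max\{\varsigma,r\}.
\]
These give $\mu r/t\ge C_1\epsilon/10\ge\epsilon/c_2$ and $n\mu r^2/t^2\ge\frac1{100}\min\{C_0H,C_1^2L_kr^2/r_*^2\}$. By Lemma \ref{lem:test} and a union bound,
\[
\PP(E_r^c)\le\exp\big(CL_k-c\min\{C_0H,\ C_1^2L_kr^2/r_*^2\}\big).
\]
Since $1\le L_k\le2H$ and $r\ge r_*$, this implies (\ref{eq:level}) for large $C_0,C_1$. Lemma \ref{lem:tour} yields $\Rr(\epsilon)\le C_1\Gamma(C_1\epsilon)$.

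Without the extra assumption, always use the first test and take $r_*=C_1U_s(\epsilon)$. The same argument gives error at most $r_*$ with probability $0.99$. With probability $0.99$, a Huber sample is a clean sample with at most $100\epsilon n$ replacements. So $\Rh(\epsilon)\le CU_s(\epsilon)$ as well, after decreasing $c_0$. \qed

\subsection{Proof of Theorem \ref{thm:hub}: Lower Bound}

We use Lemma \ref{lem:family} with $k=0$, and a subset $T\subseteq\beta^0+\rho\,\mathcal U$ of size $M\ge2$. Every $\rho$ below is at most $cU_0(\epsilon)\le B/4$. On $\mathcal C$ we have $f_b=\phi_\sigma(y-\ip xb)$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.

Let $g$ be a positive function on $\mathcal C$ with $\int_{\mathcal C}g\le w+\epsilon$. Define the distribution $Q_b$ to have density $(1-\epsilon)f_b$ off $\mathcal C$ and density $\chi g$ on $\mathcal C$, where
\[
\chi=\frac{(1-\epsilon)w+\epsilon}{\int_{\mathcal C}g}\ge1-\epsilon .
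\]
If $g\ge f_b$ on $\mathcal C$, then $Q_b\ge(1-\epsilon)P_b$. The distributions $Q_b$ agree on $\mathcal C$, so (\ref{eq:klsplit}) gives $\KL(Q_b\|Q_{b'})\le C\rho^2/\tau^2$. By Lemma \ref{lem:fano}, the error under some $Q_b$ is at least $\rho/4$ with probability at least $1/4$, provided that
\begin{equation}\label{eq:rho}
\rho\le c\tau\sqrt{\log M/n}.
\end{equation}
We will also use that, for an interval $I$,
\begin{equation}\label{eq:flat}
\int\sup_{z\in I}\phi_\sigma(y-z)\,dy=1+\frac{\mathrm{Leb}(I)}{\sqrt{2\pi}\,\sigma}.
\end{equation}

\emph{Attack 1: separate forgeries.} Let $\kappa\ge2$, $M=\min\{\lfloor1+\kappa\rfloor,|\mathcal U|\}$ and $g=\max_{b\in T}f_b$. Then $\int_{\mathcal C}g\le Mw\le w+\epsilon$. Hence
\[
\Rh(\epsilon)\ge c\min\big\{\tau\sqrt{\log\kappa/n},\ \tau\sqrt{s/n}\big\}.
\]

\emph{Attack 2: shared forgeries.} Take $g=\max_{b\in T}f_b$ again. The expected range of $\ip XT$ is at most $2\rho\sqrt{2\log M}$. By (\ref{eq:flat}), $\int_{\mathcal C}g\le w(1+2\rho\sqrt{\log M}/\sigma)$, which is at most $w+\epsilon$ if $\rho\le a/(2\sqrt{\log M})$. Choose $M$ so that $\log M$ has the order of the point of $[1,s]$ nearest to $a\sqrt n/\tau$. Together with (\ref{eq:rho}), this gives
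\[
\Rh(\epsilon)\ge c\min\big\{a,\ \sqrt{a\tau}\,n^{-1/4},\ \tau\sqrt{s/n}\big\}.
\]

\emph{Attack 3: forging a ball.} Let $M=|\mathcal U|$, $\rho\le a/(2\sqrt{\log n})$ and $g=\sup_{|z|\le a}\phi_\sigma(y-\ip x{\beta^0}-z)$. By (\ref{eq:flat}), $G=\int g\,dy$ is a constant in $[1,1+\kappa]$, so $\int_{\mathcal C}g\le w+\epsilon$. On $\mathcal C$ we have $g\ge f_b$ except where $|\ip x{b-\beta^0}|>a$.

On this exceptional set, replace $g$ by $Gf_b$ in the definition of $Q_b$. The result is a probability distribution $Q_b'\ge(1-\epsilon)P_b$ with $\TV(Q_b,Q_b')\le2e^{-a^2/(2\rho^2)}\le2n^{-2}$. Passing from $Q_b$ to $Q_b'$ changes the error probability by at most $2/n\le1/20$. Hence
\[
\Rh(\epsilon)\ge c\min\big\{a/\sqrt{\log n},\ \tau\sqrt{s/n}\big\}.
\]

\emph{Attack 4: two points.} For $b\in\beta^0+\rho\,\mathcal U$, (\ref{eq:klsplit}) gives $\TV(P_b,P_{\beta^0})\le C\rho/\tau+w\min\{1,C\rho/\sigma\}$. This is at most $\epsilon$ for $\rho=c\min\{a,\tau\epsilon\}$, and also for $\rho=c\tau\epsilon$ if $\kappa\ge2$. Then $(1-\epsilon)\int\max\{f_b,f_{\beta^0}\}\le1$, so a single distribution is admissible for both parameters. Hence $\Rh(\epsilon)\ge\rho/2$.

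The four bounds together give $\Rh(\epsilon)\ge c\min\{\Psi,\tau\sqrt{s/n}\}$. The last one also gives $\Rh(\epsilon)\ge c\min\{\Psi,\tau\epsilon\}$, since $\Psi\le2a$ when $\kappa\le c_1$. Adding these two inequalities proves the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:hub}: Upper Bound}\label{sec:hubupper}

By Theorem \ref{thm:rep}, it is enough to reach the error $C_\alpha\Psi$. Condition (\ref{eq:enough}) gives $a\ge\sigma\sqrt{\epsilon^2/w}\ge\sigma/\sqrt n$, and so $\Psi\ge\sigma/n$.

\emph{Discretization.} Let $\Theta_0\subset\Theta$ be a $\sigma n^{-2}$-net with $\log|\Theta_0|\le s\log(3dBn^2/\sigma)\le3H$. By Lemma \ref{lem:kl}, moving $\beta^*$ to a nearest net point, with the same outlier distribution, changes the law of the data by at most $1/n$ in total variation. So we may assume that $\beta^*\in\Theta_0$, at the cost of $1/n$ in probability and $\sigma n^{-2}$ in error.

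Partition the sample space into finitely many cells $z$, according to the mask $S$ and the ordering of the numbers $(f_b)_{b\in\Theta_0}$. All $P_b$ have the same null sets, and we merge the null cells into one cell of positive probability. Then $P_b(z)>0$ for all $b$ and $z$, and
\begin{equation}\label{eq:cells}
\max_{b\in T}P_b(z)=\int_z\max_{b\in T}f_b\qquad\text{for every nonempty }T\subseteq\Theta_0.
\end{equation}

\emph{Screening.} For $b\in\Theta_0$, let $\mathcal H_b$ be the set of distributions on the cells that dominate $(1-\epsilon)P_b$. Apply Lemma \ref{lem:proj} to the first $\lceil n/2\rceil$ samples to get $\hat Q$. With $\eta=600H/n$, let
\[
F=\Big\{b\in\Theta_0:\ \sum_z\Big(\sqrt{Q_b(z)}-\sqrt{\hat Q(z)}\Big)^2\le\eta\ \text{ for some }Q_b\in\mathcal H_b\Big\}.
\]
The sum is at most $\KL(Q_b\|\hat Q)$. By Markov's inequality, $\beta^*\in F$ with probability at least $0.99$. If $F$ is empty, we return $0$. Note that (\ref{eq:enough}) implies
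\begin{equation}\label{eq:eta}
\eta/w\le600\,n^{-\alpha}\min\{1,\kappa^2\}\qquad\text{and}\qquad\eta\le600\,\epsilon .
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\kappa\le c_1$ or $\kappa\ge2$, and let $r\ge A_\alpha a/\sqrt{\log n}$, where $A_\alpha$ is large and depends only on $\alpha$. Then every nonempty $\lambda r$-separated set $T_0\subseteq F\cap\Ball(\beta^*,3r)$ satisfies
\[
\log|T_0|\le C\Big(\frac{a^2}{r^2}+\mathbf 1\{\kappa\ge2\}\log\kappa\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $|T_0|\ge2$. Let $W$ be the event $\{\|\beta^*_{S^c}\|\le3r\}$, and let $\mu=\PP(W)\ge w$. For $T\subseteq T_0$ of size $M\ge1$, consider the excess mass
\[
\mathcal E(T)=\int_W\max_{b\in T}f_b-\mu .
\]

\emph{Step 1: the excess mass is small.} Let $Q_b$ be the distribution that certifies $b\in F$. For each cell,
\[
\sqrt{(1-\epsilon)\max_{b\in T}P_b(z)}\le\sqrt{\hat Q(z)}+\Big(\sum_{b\in T}\Big(\sqrt{Q_b(z)}-\sqrt{\hat Q(z)}\Big)^2\Big)^{1/2}.
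\]
Up to a null set, $W$ is a union of cells. Take Euclidean norms over these cells and use (\ref{eq:cells}). Since $\hat Q(W)^{1/2}\le Q_b(W)^{1/2}+\sqrt\eta$ and $Q_b(W)\le(1-\epsilon)\mu+\epsilon$, we get
\[
\sqrt{(1-\epsilon)(\mu+\mathcal E(T))}\le\sqrt{(1-\epsilon)\mu+\epsilon}+2\sqrt{M\eta}.
\]
After squaring, the terms $(1-\epsilon)\mu$ cancel, which leaves
\begin{equation}\label{eq:upper}
\mathcal E(T)\le C\big(\epsilon+\sqrt{M\eta\mu}+M\eta\big).
\end{equation}

\emph{Step 2: the excess mass is large.} Let $t=\max\{r,\sigma\}$. On $W$, each $b\in T$ has $v_S(b)\le\sigma^2+36r^2\le37t^2$. Fix $(S,X_S)$ and order the conditional means $\ip{X_S}b$. The half-lines beyond the smallest and the largest mean each contribute at least $1/2$ to $\int\max_bf_b\,dy$. A gap of length $g$ between consecutive means contributes at least $\frac12-\bar\Phi(g/(\sqrt{37}t))\ge c\min\{1,g/t\}$. Therefore
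\[
\int\max_{b\in T}f_b\,dy-1\ge\frac ct\,\ell_t\big(\{\ip X{b_S}:b\in T\}\big).
\]
Apply Lemma \ref{lem:spread}(a) for each $S$, and then Jensen's inequality in $S$. This gives
\[
\mathcal E(T)\ge\frac{c\mu}t\,\E\Big[\max_{b\in T}\ip X{b_S}\,\Big|\,W\Big]\ge\frac{c\mu}t\,\E\max_{b\in T}\ip X{\Lambda b},
\]
where $\Lambda$ is diagonal with $\Lambda_{jj}=\PP(j\in S\mid W)$. Adding an index to $S$ preserves $W$, so $\Lambda_{jj}\ge q\ge1/2$, and $\Lambda T$ is $\lambda r/2$-separated. By Sudakov's inequality, $\mathcal E(T)\ge c\mu(r/t)\sqrt{\log M}$. Combining this with (\ref{eq:upper}), we obtain
\begin{equation}\label{eq:key}
\frac rt\sqrt{\log M}\le C\Big(\frac\epsilon\mu+\sqrt{\frac{M\eta}\mu}+\frac{M\eta}\mu\Big).
\end{equation}

\emph{Step 3: the case $r\le\sigma$.} Take $M=\min\{|T_0|,\lfloor n^\alpha\rfloor\}$. By $\mu\ge w$ and (\ref{eq:eta}), the right side of (\ref{eq:key}) is at most $C\kappa$. Thus $\log M\le Ca^2/r^2\le CA_\alpha^{-2}\log n$. For large $A_\alpha$ and $n$, this rules out $M=\lfloor n^\alpha\rfloor$. Hence $\log|T_0|\le Ca^2/r^2$.

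\emph{Step 4: the case $r>\sigma$.} Now $t=r$, and (\ref{eq:key}) with $M=2$ gives
\[
w\le\mu\le C(\epsilon+\eta)\le C\epsilon .
\]
We choose $c_1$ so small that this is impossible for $\kappa\le c_1$. So $\kappa\ge2$, and (\ref{eq:upper}) gives $\int_W\max_{b\in T}f_b\le C(\epsilon+M\eta)$ for every $T\subseteq T_0$ of size $M$.

To bound this integral from below, generate the whole vector $X$ before the mask. Fix $(X,y)$ with $y\in\ip Xb+[0,\sigma]$ for some $b\in T$. With probability at least $w$ we have $S\supseteq\supp(b)$. In that case $W$ holds, because $\|\beta^*_{S^c}\|\le\|\beta^*-b\|\le3r$, and $f_b=\phi_\sigma(y-\ip Xb)\ge c/\sigma$. By Fubini's theorem,
\[
\int_W\max_{b\in T}f_b\ge\frac{cw}\sigma\,\E\,\mathrm{Leb}\big(\ip XT+[0,\sigma]\big).
\]
Suppose that $|T_0|\ge Km$ for integers $1\le K\le r/\sigma$ and $1\le m\le n^{\alpha/2}$, and take $M=Km$. Lemma \ref{lem:spread}(b) and (\ref{eq:eta}) give $K\sqrt{\log(em)}\le C_2(\kappa+Kn^{-\alpha/2})$ for an absolute constant $C_2\ge1$. For $n\ge n_0(\alpha)$, it follows that
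\begin{equation}\label{eq:Km}
K\sqrt{\log(em)}\le2C_2\kappa .
\end{equation}
Now let
\[
K=\min\{\lfloor r/\sigma\rfloor,\lceil3C_2\kappa\rceil\},\qquad m=\lceil\exp(16C_2^2a^2/r^2)\rceil .
\]
We have $m\le n^{\alpha/2}$ when $A_\alpha$ and $n$ are large. This choice violates (\ref{eq:Km}). That is clear if $K\ge3C_2\kappa$. Otherwise $K\ge r/(2\sigma)$, while $\sqrt{\log(em)}>4C_2\sigma\kappa/r$. Hence $|T_0|<Km$, which proves the lemma.
\end{proof}

\emph{Selection.} Condition on a set $F$ that contains $\beta^*$. Run Algorithm \ref{alg} on the remaining $N\ge n/3$ samples, with $(J,t)=(\emptyset,\tau+r)$ and $r_*=A\Psi$, where $A\ge A_\alpha$ is large. With probability at least $0.99$, these are clean samples with at most $100\epsilon N$ replacements. Lemma \ref{lem:entropy} applies to $T_r$ for every $r\ge r_*$, and it remains to check (\ref{eq:level}).

If $\kappa\le c_1$ and $a\le\Psi_0$, then $r\ge Aa$, and so $\log|T_r|\le C/A^2<\log2$. Thus $T_r=\{b_r\}$ and $E_r$ always holds.

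In all other cases $\Psi\ge\Psi_0$ and $\Psi\ge\tau/(2\sqrt n)$. The latter is clear for $\kappa\ge2$. For $\kappa\le c_1$, the inequality $a>\Psi_0$ implies $a>\tau/\sqrt n$, and hence $\Psi_0\ge\tau/\sqrt n$. From $r\ge A\sqrt{a\tau}\,n^{-1/4}$ we get $a^2/r^2\le A^{-4}nr^2/\tau^2$. If $\kappa\ge2$, we also have $\log\kappa\le A^{-2}nr^2/\tau^2$. Therefore
\[
\log|T_r|\le\min\{3H,\ CA^{-2}nr^2/\tau^2\}.
\]
Since $r\ge A\tau\epsilon$ and $\epsilon\le c_0$, we have $100\epsilon\le c_2r/(\tau+r)$. By Lemma \ref{lem:test}, each test in $E_r$ fails with probability at most $\exp(-cn\min\{1,r^2/\tau^2\})$. Finally, $n\ge C_0H$ and $nr^2/\tau^2\ge A^2r^2/(4r_*^2)$, so a union bound gives (\ref{eq:level}).

By Lemma \ref{lem:tour}, the error is at most $A\Psi+\sigma n^{-2}$, except with probability $0.03+1/n<0.1$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:low}]
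Here $\sigma\le\tau\le\sqrt2\sigma$. Use the term $k=s$ of $\Gamma$, for which $w_s=1$, and the upper bound $CU_s(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
For (a), bound each term of $\Gamma(C\epsilon)$ by $V_k(C\epsilon)$, and use $w_k\ge w$ and $L_k\le L_s$. For (b), note that $V_0(c\epsilon)=\infty$. For (c), take $k=\lfloor s/2\rfloor$. Then $w_k\le\sqrt w$, so $V_k(c\epsilon)=\infty$, and $L_k\ge L_s/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
We first bound the modulus. For distinct $b,b'\in\Theta$, let $r=\|b-b'\|$. Apply Lemma \ref{lem:test} with $(J,t)=(\emptyset,\tau+r)$, once with $\beta^*=b$ and once with the two points exchanged. Since $|\xi|\le1$, we get $\TV(P_b,P_{b'})\ge cr/(\tau+r)$. Hence $\omega(\epsilon)\le C\tau\epsilon$ for $\epsilon\le c_0$. In both examples $H=4s\log n$ and $nw/H$ grows polynomially in $n$. So Assumption \ref{ass} holds for large $n$, and $\mathcal R(0)\to0$ by Corollary \ref{cor:high}(a).

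(a) We have $p\asymp(\log n)/s$, which gives the order of $\tau$. Condition (\ref{eq:enough}) holds with $\alpha=1/20$. Also $a=\kappa\asymp n^{1/15}$, so $a\le\tau/\sqrt n$ and $\Psi\asymp\tau\sqrt{\log n/n}\lesssim U_0(\epsilon)$. Theorem \ref{thm:hub} gives the order of $\Rh(\epsilon)$. For $k=\lfloor s/20\rfloor$ we have $w_k\le n^{-19/30}=o(\epsilon)$ and $L_k\asymp L_s\asymp s\log n$. Theorem \ref{thm:rep} then gives the order of $\Rr(\epsilon)$.

(b) Here $p\le1/2$ is bounded away from zero, so $\tau\asymp n$. Condition (\ref{eq:enough}) holds with $\alpha=\gamma/2$, and $a=\kappa=2$. Thus $\Psi\asymp\tau/\sqrt n\le U_0(\epsilon)$, and Theorem \ref{thm:hub} applies.
\end{proof}

\end{document}
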